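# Real versus complex models in the noisy realization problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A real data record can be approximated by the impulse response of a real or of a complex system of a given order. We compare the two optimal $L_2$ errors. In $H_2$ model reduction, for first order models, and for square Hankel matrices, the real error is at most $\sqrt2$ times the complex one, and this constant is optimal in each case. For general finite records there is no such constant. For every large $N$ there are a record of length $N$ and an order close to $N/2$ for which the unweighted errors differ by a factor of at least a constant times $N^{1/5}$. If the criterion is weighted by the inverse of any stationary noise covariance, the squared ratio is at most $(N+3)/2$. At every fixed order of two or more, its worst case over such covariances is $N/2+O(1)$. The exact exponent in the unweighted case is left open.**

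*Keywords*— **Hankel matrix, structured total least squares, realization theory, $H_2$ model reduction, real and complex rational approximation.**

## I. Introduction

In the noisy realization problem one looks for the sequence nearest to a given record among those whose $p\times q$ Hankel matrix is rank deficient. De Moor [4] characterizes the solution by a nonlinear singular value decomposition and shows that several classical iterations miss it. He works over the reals and notes that the theory carries over to the complex field. A real record therefore has two optimal errors, one for each field, and they need not agree. For the record $(1,0,-1)$ the best real first order model has squared error $1$, while $\frac23(1,i,-1)$ has squared error $\frac23$.

In this paper we ask how far the real optimum can be improved in this way. The answer also limits what one can gain by solving the complex problem and then looking for a real model of the same order. It likewise limits every lower bound on the real optimum that remains valid for complex models.

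The question is classical in the Chebyshev norm on an interval; see Saff and Varga [10]. For rational functions of type $(m,n)$, Trefethen and Gutknecht [11] showed that the ratio is unbounded when $n\ge m+3$. Levin [7] showed that it is at most $2$ when $m\ge n-1$, the range to which realization corresponds. The disk is discussed in [5]. For least squares, Knirsch, Petz and Plonka [6] observed that the best rank one Hankel approximation of a real matrix can be complex. We know of no earlier bounds on the ratio for least squares realization. The complex critical points counted in [8] are a different matter, since they belong to the holomorphic extension of the real cost.

Section II states the three theorems. Section III proves the upper bounds. Section IV constructs the records with a large gap, first for coloured noise and then for the unweighted criterion of [4]. Section V contains examples showing that $\sqrt2$ is optimal.

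## II. The price of a real model

Let $p\ge q\ge2$ and $N=p+q-1$. Write $P_k$ for the complex polynomials of degree less than $k$. For $s=(s_0,\dots,s_{N-1})\in\mathbb C^N$ and $f\in P_N$, put
$$s[f]=\sum_k s_kf_k .$$
The $p\times q$ Hankel matrix of $b$ has the nonzero *kernel polynomial* $v\in P_q$ when
$$b[uv]=0\qquad\text{for all }u\in P_p. \tag{1}$$
Let $S_{\mathbb C}$ be the closed cone of all such $b$, and let $S_{\mathbb R}=S_{\mathbb C}\cap\mathbb R^N$. Every element of $S_{\mathbb R}$ has a real kernel polynomial. The model order is $q-1$.

We write $\pi_\beta=(\beta^k)_k$, so that $\pi_\beta[f]=f(\beta)$. The impulse response $s$ of a strictly proper function $r/v$ is given by $s[f]=\sum\operatorname{Res}(fr/v)$.

Call a finite positive measure $\mu$ on the unit circle *admissible* if it is invariant under conjugation and the real Toeplitz matrix $T=(\int z^{k-l}d\mu)_{k,l<N}$ is positive definite. Put $\|e\|_\mu^2=e^*T^{-1}e$. This is the maximum likelihood criterion for stationary Gaussian noise with spectral measure $\mu$. Normalized Lebesgue measure $\lambda$ gives white noise and the unweighted criterion of [4].

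For real $a$, let $\tau_{\mathbb R}(a)$ and $\tau_{\mathbb C}(a)$ be its distances to $S_{\mathbb R}$ and $S_{\mathbb C}$. Define
$$\rho_\mu(p,q)=\sup_{a\in\mathbb R^N\setminus S_{\mathbb R}}\frac{\tau_{\mathbb R}(a)}{\tau_{\mathbb C}(a)}\ \ge 1,\qquad \rho(p,q)=\rho_\lambda(p,q).$$

**Theorem 1 (The unweighted gap is unbounded).** *There is an absolute constant $C_0>0$ such that, for all $p\ge q\ge2$ and with $M=p-q+2$,*
$$\rho(p,q)\ge C_0\min\{M^{1/2},\,(q/M)^{1/3}\}.$$
*In particular, the maximum of $\rho(p,q)$ over $p+q-1=N$ is at least an absolute constant times $N^{1/5}$.*

**Theorem 2 (Stationary noise).** *For all $p\ge q\ge2$ and every admissible $\mu$,*
$$\rho_\mu(p,q)^2\le\lfloor (p+q)/2\rfloor+1 .$$
*If $q\ge3$, then*
$$\sup_\mu\rho_\mu(p,q)^2\ge\lfloor (p-q)/2\rfloor .$$

**Theorem 3 (Three cases with constant $\sqrt2$).** *For real data, $\tau_{\mathbb R}\le\sqrt2\,\tau_{\mathbb C}$ in each of the following cases:*

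- *(a) $q=2$, with any $p$ and any admissible $\mu$;*
- *(b) $p=q$, with any admissible $\mu$;*
- *(c) $p=\infty$, with any order, the unweighted norm, and data and approximants in $\ell^2$.*

*In none of the three cases can $\sqrt2$ be replaced by a smaller constant valid throughout that case, even for white noise.*

A word on interpretation is useful before the proofs. At a given order, the shortest record that is not generically fitted exactly gives a square matrix, and an infinite record gives $H_2$ model reduction. The gap is at most $\sqrt2$ at both ends. It becomes large in between, and for the following reason. A complex model comes with a pencil of real models. The data can force every good real model to lie near this pencil, while every member of the pencil has an expensive undamped mode.

We will use four properties. A function $g$ on the circle is called *symmetric* if $g(\bar z)=\overline{g(z)}$.

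**Property 1: Duality.** We have $\|e\|_\mu=\max_{0\ne f\in P_N}|e[f]|/\|f\|_{L^2(\mu)}$. Hence, if $c$ has kernel polynomial $w$,
$$|a[uw]|\le\|a-c\|_\mu\,\|uw\|_{L^2(\mu)}\qquad(u\in P_p). \tag{2}$$

**Property 2: Densities.** If $g\in L^2(\mu)$ is symmetric, then $e_k=\int z^kg\,d\mu$ is real and $\|e\|_\mu\le\|g\|_{L^2(\mu)}$. Every real $e$ has a density for which equality holds, namely $g=\sum_l(T^{-1}e)_lz^{-l}$. We call it the optimal density.

**Property 3: Reduction to the imaginary part.** Suppose that $\tau_{\mathbb R}(x)\le K\|y\|_\mu$ whenever $x,y$ are real and $x+iy\in S_{\mathbb C}$. Then $\rho_\mu^2\le1+K^2$. Indeed, for real $a$,
$$\tau_{\mathbb R}(a)\le\|a-x\|_\mu+K\|y\|_\mu\le\sqrt{1+K^2}\;\|a-x-iy\|_\mu .$$

**Property 4: The real pencil.** Let $x+iy$ have kernel polynomial $v$. For real $t$ write $e^{it}v=W_t+iH_t$, with real polynomials $W_t$ and $H_t$. Taking real parts in (1) for real $u$, and extending by linearity, gives
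$$x[uW_t]=y[uH_t]\qquad(u\in P_p). \tag{3}$$
On the unit circle, $|W_t|^2+|H_t|^2$ does not depend on $t$, and
$$|W_t(z)|^2-|H_t(z)|^2=\operatorname{Re}\big(e^{2it}v(z)v(\bar z)\big). \tag{4}$$

Let $g$ be the optimal density of $y$. Suppose that $W_t\not\equiv0$ and that $U$ is a bounded symmetric function with $UW_tg=H_tg$ $\mu$-almost everywhere. Put $e_k=\int z^kUg\,d\mu$. By (3), $x-e$ has kernel polynomial $W_t$. Therefore
$$\tau_{\mathbb R}(x)\le\|Ug\|_{L^2(\mu)}. \tag{5}$$

## III. Upper bounds

In this section $b=x+iy\in S_{\mathbb C}$ has kernel polynomial $v$, and $g$ is the optimal density of $y$. For the inequalities of Theorem 3 we must show that $K=1$ works in Property 3.

### A. First order models

For $q=2$ and $z=e^{i\theta}$,
$$v(z)v(\bar z)=v_0^2+v_1^2+2v_0v_1\cos\theta .$$
These values fill a segment, and a segment lies in a closed half-plane whose boundary passes through $0$. By (4), there is a $t$ with $|H_t|\le|W_t|$ on the whole circle. In particular $W_t\not\equiv0$. Apply (5) with $U=H_t/W_t$, and $U=0$ at the zeros of $W_t$. This proves (a). □

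### B. Square Hankel matrices

We convert a Toeplitz perturbation into a Hankel one by a unimodular multiplier. This device underlies the theory of Adamjan, Arov and Krein [1], and a finite form of it was used by Rump [9] for structured distances to singularity.

Let $p=q$, $\epsilon>0$ and $m=|g|+\epsilon$. Let $X$ be the Hankel matrix of $x$, and let $T_m=(\int z^{k-l}m\,d\mu)_{k,l<q}$. Both matrices are real symmetric, and $T_m$ is positive definite. For $u\in P_q$,
$$|u^{\mathsf T}Xv|=|y[uv]|\le\int|uv|\,m\,d\mu\le\|T_m^{1/2}u\|\,\|T_m^{1/2}v\|.$$
So the real symmetric matrix $T_m^{-1/2}XT_m^{-1/2}$ has an eigenvalue $\kappa$ with $|\kappa|\le1$. Hence there is a real $w\neq0$ with $Xw=\kappa T_mw$, that is,
$$x[uw]=\kappa\int u\,\overline{w}\,m\,d\mu\qquad(u\in P_q).$$

Let $e$ have the symmetric density $\kappa m\overline w/w$, taken to be $0$ at the zeros of $w$. Then $x-e$ is real and has kernel polynomial $w$, and $\|e\|_\mu\le\|m\|_{L^2(\mu)}$. Letting $\epsilon\to0$ proves (b). □

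### C. The infinite horizon

Let $P_-$ be the projection onto negative powers of $z$, and let $\Gamma_\phi f=P_-(\phi f)$ for $f\in H^2$. We use the following form of the theorem in [1].

*Let $\phi$ be rational without poles on the circle. Let $s>0$ be the $(n+1)$-st singular value of $\Gamma_\phi$, with singular vector $f$. Then $\psi=\phi-(\Gamma_\phi f)/f$ satisfies $|\phi-\psi|=s$ almost everywhere, and $P_-\psi$ is rational of degree at most $n$.*

This theorem is used in [3] to bound $H^2$ errors from below. Here it gives an upper bound, through a weight taken from the imaginary part.

Let $n=q-1$, and identify a sequence with $\sum_k b_kz^{-k-1}$. Then $b$ is rational with at most $n$ poles, all in the open disk. By spectral factorization there is a real rational $G$, without zeros or poles in the closed disk, such that $|G|^2=|y|^2+\epsilon^2$ on the circle.

Put $\phi=x/G$. Then $\Gamma_\phi=\Gamma_{b/G}-i\Gamma_{y/G}$. The first term has rank at most $n$ and the second has norm at most $1$. Hence $s\le1$.

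The matrix of $\Gamma_\phi$ is real, so $f$ and $\psi$ can be taken with real coefficients. If $s=0$, take $\psi=\phi$. Then $c=P_-(G\psi)$ is real, has order at most $n$, and satisfies
$$\|x-c\|_2\le\|G(\phi-\psi)\|_2\le(\|y\|_2^2+\epsilon^2)^{1/2}.$$
Letting $\epsilon\to0$ proves (c). □

### D. The general case

For equal weights the next lemma is a known polarization inequality [2]. We claim no novelty for it and include a short proof.

**Lemma 1.** *Given real $t_1,\dots,t_J$ and positive $\omega_1,\dots,\omega_J$, there is a real $t$ with*
$$\sum_j\frac{\omega_j}{\sin^2(t-t_j)}\le J\sum_j\omega_j .$$

*Proof.* After merging terms, we may assume that the $t_j$ are distinct modulo $\pi$. Put $\alpha_j=\sqrt{\omega_j}/\sum_l\sqrt{\omega_l}$ and $F(t)=\sum_j\alpha_j\cot(t-t_j)$.

The function $F$ decreases between its poles, so it has $J$ simple real zeros $s_k$ modulo $\pi$. There are no other zeros, because $F$ has degree $J$ in $e^{2it}$. With $m_k=-1/F'(s_k)>0$, the function $1/F+\sum_km_k\cot(t-s_k)$ is constant. Its limits at $\pm i\infty$ show that $\sum_km_k=1$. Differentiating at $t_j$ gives $\sum_km_k/\sin^2(s_k-t_j)=1/\alpha_j$. Thus
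$$\sum_km_k\sum_j\frac{\alpha_j^2}{\sin^2(s_k-t_j)}=1,$$
and the inner sum is at most $1$ for some $k$. Finally, $(\sum_j\sqrt{\omega_j})^2\le J\sum_j\omega_j$. □

*Proof of the upper bound in Theorem 2.* Let $J=\lceil N/2\rceil=\lfloor(p+q)/2\rfloor$. The $J$-point Gauss rule for the image of $\mu$ under $\cos\theta$ is exact up to degree $N-1$. So, without changing $T$, we may assume that $\mu$ is carried by $J$ sets $\{\zeta_j,\bar\zeta_j\}$. Let $\omega_j$ be the integral of $|g|^2$ over the $j$-th set, so that $\sum_j\omega_j=\|y\|_\mu^2$.

If $v$ is a multiple of a real polynomial, then $x\in S_{\mathbb R}$ and there is nothing to prove. Otherwise $W_t\not\equiv0$ for all $t$.

Put $U=0$ on the sets where $\omega_j=0$ or $W_0=H_0=0$. On each of the other sets put $U=H_t/W_t$. There (4) provides $t_j$ and $\kappa_j\in[0,1]$ with
$$|U(\zeta_j)|^2=\frac{1+\kappa_j\cos2(t-t_j)}{1-\kappa_j\cos2(t-t_j)}\le\frac1{\sin^2(t-t_j)} .$$
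Lemma 1 and (5) give $\tau_{\mathbb R}(x)^2\le J\|y\|_\mu^2$. Property 3 completes the proof. □

## IV. Records with a large gap

### A. A complex model with a prescribed imaginary part

**Lemma 2.** *Let $n\ge2$. Let $W_0,H_0,r$ be real polynomials, with $W_0$ monic of degree $n$, with $H_0,r\in P_n$, and with $W_0-rH_0=1$. Suppose that $v=W_0+iH_0$ has simple roots, none on the unit circle. Let $\Phi$ be real and monic of degree $M\ge2$, with simple roots $\zeta$, all on the unit circle. Take $q=n+1$ and $p=M+n-1$, and put*
$$b=x+iy=\sum_{v(\beta)=0}\frac{r(\beta)+i}{v'(\beta)\Phi(\beta)}\,\pi_\beta . \tag{6}$$
*Then $b$ has kernel polynomial $v$, and*
$$y[f]=\sum_\zeta\gamma_\zeta f(\zeta),\qquad\gamma_\zeta=\frac{-1}{(W_0^2+H_0^2)(\zeta)\,\Phi'(\zeta)}\qquad(f\in P_N). \tag{7}$$
*For $f\in P_{2n-1}$, the number $x[\Phi f]$ is the coefficient of $z^{-1}$ in the expansion of $fr/W_0$ at infinity.*

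*Proof.* Put $R=(r+i)/v$. Then $b[f]$ is the sum of the residues of $fR/\Phi$ at the roots of $v$, so (1) holds.

Let $R^\sharp$ be $R$ with conjugated coefficients. The relation $W_0-rH_0=1$ shows that $R$ and $R^\sharp$ have no common pole, and that
$$\frac{R-R^\sharp}{2i}=\frac1{W_0^2+H_0^2},\qquad R-\frac r{W_0}=\frac i{vW_0}.$$

By the first identity, $y[f]$ is the sum of the residues of $f/((W_0^2+H_0^2)\Phi)$ at the roots of $W_0^2+H_0^2$. Since $\deg f\le M+2n-2$, this function is $O(z^{-2})$ at infinity. All its residues add up to zero, which gives (7).

It follows that $x[\Phi f]=b[\Phi f]=\sum\operatorname{Res}(fR)$. By the second identity, $fR-fr/W_0=O(z^{-2})$ for $f\in P_{2n-1}$. This gives the last claim. □

### B. Dominant modes change the noise spectrum

The next lemma is a tangent cone computation. It shows that large modes in the data act on the remaining modes as a frequency weighting.

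**Lemma 3.** *Let $\mu$ be admissible, and let $V$ be a real polynomial of degree $k\le q-2$. Consider the smaller problem with $p'=p-k$, $q'=q-k$, $N'=N-2k$ and $\mu'=|V|^4\mu$. Let $a'\in\mathbb R^{N'}$, and let*
$$b'=\sum_{j=1}^{q'-1}\xi_j\pi_{\beta_j}\ne a',\qquad V(\beta_j)\neq0 .$$
*Then $\rho_\mu(p,q)\ge\tau'_{\mathbb R}(a')/\|a'-b'\|_{\mu'}$, where $\tau'_{\mathbb R}$ refers to the smaller problem.*

*Proof.* The case $k=0$ is immediate, so let $k\ge1$.

*Step 1: The data.* Define $\mathcal R:\mathbb C^N\to\mathbb C^{N'}$ by $(\mathcal Rs)[f]=s[V^2f]$. This map is real and onto. By Property 1 and the Hahn–Banach theorem,
$$\|s'\|_{\mu'}=\min\{\|s\|_\mu:\mathcal Rs=s'\}.$$
The kernel of $\mathcal R$ has dimension $2k$ and consists of the impulse responses of the functions $r/V^2$ with $r\in P_{2k}$.

Let $s^0$ be the impulse response of $1/V$. Choose a real $a^1$ with $\mathcal Ra^1=a'$, and take $a^\epsilon=s^0+\epsilon a^1$ as the data.

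*Step 2: A complex approximant.* Choose $e$ with $\mathcal Re=a'-b'$ and $\|e\|_\mu=\|a'-b'\|_{\mu'}$. Put $b^1=\sum_j\xi_jV(\beta_j)^{-2}\pi_{\beta_j}$, so that $\mathcal Rb^1=b'$. Then $a^1-e-b^1$ lies in the kernel of $\mathcal R$. It is therefore the impulse response of $(r_1V+r_2)/V^2$ for some $r_1,r_2\in P_k$.

The impulse response $s^\epsilon$ of $(1+\epsilon r_1)/(V-\epsilon r_2)$ equals $s^0+\epsilon(a^1-e-b^1)+O(\epsilon^2)$. The sequence $s^\epsilon+\epsilon b^1$ has order at most $k+q'-1=q-1$. Hence
$$\tau_{\mathbb C}(a^\epsilon)\le\epsilon\|a'-b'\|_{\mu'}+O(\epsilon^2).$$

*Step 3: All real approximants.* Let $s^0+\epsilon d^\epsilon$ be an optimal real approximant of $a^\epsilon$, with a real kernel polynomial $w^\epsilon$ of norm one. The $d^\epsilon$ are bounded, because $s^0\in S_{\mathbb R}$. Take a subsequence that realizes $\liminf\tau_{\mathbb R}(a^\epsilon)/\epsilon$ and along which $d^\epsilon\to d$ and $w^\epsilon\to w$.

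Then $s^0[uw]=0$ for $u\in P_p$. The pairing $\sum\operatorname{Res}(uw/V)$ is nondegenerate modulo $V$, so $w=Vw'$ with $0\neq w'\in P_{q'}$.

Since $s^0$ annihilates multiples of $V$, we have $d^\epsilon[Vu'w^\epsilon]=0$ for $u'\in P_{p'}$. In the limit, $\mathcal Rd$ has kernel polynomial $w'$. Consequently
$$\liminf_{\epsilon\downarrow0}\tau_{\mathbb R}(a^\epsilon)/\epsilon=\|a^1-d\|_\mu\ge\|a'-\mathcal Rd\|_{\mu'}\ge\tau'_{\mathbb R}(a').$$
Together with Step 2, this proves the lemma. □

### C. Coloured noise: the lower bound in Theorem 2

We first take $q=3$. Put $M=p-q+2$ and $J=\lfloor M/2\rfloor$.

*Step 1: The data and the noise.* Let $t_j=(j-\frac12)\pi/J$ for $j=1,\dots,J$. Fix $\epsilon>0$ so small that $|\epsilon\cot t_j|<2$ for all $j$. Let the roots of $\Phi$ be the $J$ conjugate pairs defined by
$$\zeta+\zeta^{-1}=\epsilon\cot t_j,$$
together with $\zeta=1$ if $M$ is odd. Apply Lemma 2 with
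$$W_0=z^2+1,\qquad H_0=\epsilon z,\qquad r=z/\epsilon .$$
The roots of $v$ are $i(-\epsilon\pm\sqrt{\epsilon^2+4})/2$. They are simple, nonzero and off the circle. The data are $a=x$.

Put $\omega_\zeta=1/(2J)$ on the pairs. Give the extra root, if there is one, an arbitrarily small weight $\omega_1>0$. Let $\mu_0$ have mass $|\gamma_\zeta|^2/\omega_\zeta$ at each $\zeta$, and put $\mu=\mu_0+\delta^2\lambda$. By (7) and the Cauchy–Schwarz inequality,
$$\|a-b\|_\mu^2=\|y\|_\mu^2\le\sum_\zeta\omega_\zeta .$$

*Step 2: Real kernels are forced into the pencil.* As $\delta\downarrow0$, the error $\tau_{\mathbb R}(a)$ increases to a limit $\tau$. We claim that $\tau^2\ge J-1$, and we may assume that $\tau<\infty$. Let $w$ be a limit point of optimal real kernel polynomials of norm one. By (2),
$$|x[uw]|\le\tau\|uw\|_{L^2(\mu_0)}\qquad(u\in P_p). \tag{8}$$
For $u=\Phi$ the right side vanishes. By Lemma 2, $x[\Phi w]=(w_0-w_2)/\epsilon$. So $w_0=w_2$, and $w$ is a multiple of some $W_t$.

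*Step 3: Every member of the pencil is expensive.* By (3) and (7), $x[uW_t]=\sum_\zeta\gamma_\zeta u(\zeta)H_t(\zeta)$. The values $u(\zeta)$ can be chosen freely, since $p\ge M$. Also $W_t$ and $H_t$ have no common root. Thus (8) implies that $W_t(\zeta)\ne0$ for all $\zeta$, and that
$$\tau^2\ge\sum_\zeta\omega_\zeta\left|\frac{H_t(\zeta)}{W_t(\zeta)}\right|^2\ge\frac1J\sum_{j=1}^J\tan^2(t+t_j)\ge J-1 .$$
The last inequality follows from $\sum_{j=1}^J\sin^{-2}(s+j\pi/J)=J^2/\sin^2(Js)$.

Since $J-1=\lfloor(p-q)/2\rfloor$, letting $\delta$ and $\omega_1$ tend to zero proves the bound for $q=3$. For $q>3$, apply Lemma 3 with $V=z^{q-3}$, which changes neither $\mu$ nor $p-q$. □

### D. White noise: proof of Theorem 1

We need a quantitative version of the last construction, with a spectrum that Lemma 3 can produce from white noise. Below, $C$ and the constants in $O(\cdot)$ are absolute and positive, and $\|\cdot\|_2$ is the norm of the coefficient vector.

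*Step 1: A fourth order problem.* Let $M\ge7$ and $\Phi=z^M-1$. Apply Lemma 2 with
$$W_0=z^4+z^2+1,\qquad H_0=z^3+z,\qquad r=z .$$
The Hankel matrix has size $(M+3)\times5$, and the record has length $M+7$.

With $X=z+z^{-1}$ we have $W_0=z^2(X^2-1)$ and $H_0=z^2X$. The roots of $v$ satisfy $X=(\pm\sqrt3-i)/2$, so they are simple, nonzero and off the circle. On the circle,
$$|W_t|^2+|H_t|^2=|W_0^2+H_0^2|=X^4-X^2+1\in[\tfrac34,13]. \tag{9}$$
Hence $1/13\le M|\gamma_\zeta|\le4/3$.

Also $\|x\|_2=O(1)$. Indeed, the roots $\beta$ do not depend on $M$. For $0\le k\le M+6$, the entries $\beta^k/(\beta^M-1)$ in (6) are $O(|\beta|^k)$ when $|\beta|<1$, and $O(|\beta|^{k-M})$ when $|\beta|>1$.

Let $\nu$ be the uniform probability measure on the roots of $\Phi$. For $0<\delta^2\le\frac12$, put
$$\mu=(1-\delta^2)\nu+\delta^2\lambda,\qquad\sigma=\max\{1/M,\ \delta^{2/3}\}. \tag{10}$$
By (7), $\|x-b\|_\mu=\|y\|_\mu\le2$. We will show that, when $\sigma$ is below an absolute constant,
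$$\tau_{\mathbb R}(x)\ge\sigma^{-1/2}/C. \tag{11}$$

Write the kernel polynomial of an optimal real approximant as
$$w=w_2W_0+w_1H_0+\tilde w,\qquad\tilde w=(w_0-w_2)+(w_3-w_1)z^3+(w_4-w_2)z^4 .$$
Put $\eta=\|\tilde w\|_2$, and normalize so that $\max\{(w_1^2+w_2^2)^{1/2},\eta\}=1$. Then $\|w\|_2\le3$.

*Step 2: Kernels far from the pencil.* Suppose that $\eta\ge\sigma$. Since $r/W_0=z^{-3}-z^{-5}+O(z^{-9})$, Lemma 2 gives
$$x[\Phi w]=w_2-w_4,\qquad x[z\Phi w]=w_1-w_3,\qquad x[z^2\Phi w]=w_0-w_2 .$$
One of these numbers has modulus at least $\eta/\sqrt3$. On the other hand, $\|z^j\Phi w\|_{L^2(\mu)}=\delta\|\Phi w\|_2\le6\delta$. By (2) and $\delta\le\sigma^{3/2}$,
$$\tau_{\mathbb R}(x)\ge\frac{\sigma}{11\,\delta}\ge\frac{\sigma^{-1/2}}{11}.$$

*Step 3: Kernels near the pencil.* Suppose that $\eta<\sigma<1$. Then $w=W_t+\tilde w$ for some $t$. The polynomial $w_2(X^2-1)+w_1X$ takes the values $\pm w_1$ at $X=\pm1$, so it vanishes somewhere in $[-1,1]$. Hence $W_t$ has a root $z_*$ on the unit circle.

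Let $Z$ be the set of roots of $\Phi$ within arc distance $2\pi\sigma$ of $z_*$. Since $\sigma M\ge1$, the number $s=|Z|/M$ lies in $[\sigma,3\sigma]$. On $Z$ we have $|W_t|=O(\sigma)$ and $|w|=O(\sigma)$. For small $\sigma$, (9) then gives $|H_t|\ge\frac12$ on $Z$.

Choose $u\in P_M$ that vanishes at the roots of $\Phi$ outside $Z$, and that satisfies $|u(\zeta)|=1$ and $\gamma_\zeta u(\zeta)H_t(\zeta)>0$ on $Z$. By Parseval's identity, $\|u\|_2^2=s$. By (3) and (7),
$$x[uW_t]=\sum_{\zeta\in Z}|\gamma_\zeta H_t(\zeta)|\ge s/26 .$$
Furthermore,
$$|x[u\tilde w]|\le\|x\|_2\|u\tilde w\|_2=O(\sigma\sqrt s)=O(s\sqrt\sigma).$$
So $|x[uw]|\ge s/52$ for small $\sigma$. Finally, since $\delta\le\sigma$,
$$\|uw\|_{L^2(\mu)}^2\le s\max_Z|w|^2+\delta^2s\max_{|z|=1}|w|^2=O(\sigma^2s).$$
Now (2) gives $\tau_{\mathbb R}(x)\ge\sqrt s/(C\sigma)\ge\sigma^{-1/2}/C$. This completes the proof of (11).

*Step 4: Producing the spectrum from white noise.* Let $D_L(z)=1+z+\dots+z^{L-1}$. Parseval's identity gives
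$$\int|D_L|^4d\lambda=\frac{L(2L^2+1)}3,\qquad\int|1-z|^2|D_L|^4d\lambda=\|(1-z^L)D_L\|_2^2=2L .$$
So, after normalization to mass one, the measure $|D_L|^4\lambda$ has first moment $1-\delta^2$, where
$$\delta^2=\frac3{2L^2+1}. \tag{12}$$

For $V=z^jD_L(z^M)$, the normalized measure $|V|^4\lambda$ therefore has moment $1-\delta^2$ at lag $M$. Its moments at the other lags $1,\dots,2M-1$ vanish. The measure (10) has the same moments at these lags. Since $M+6<2M$, the two measures define the same norm on records of length $M+7$.

*Step 5: Conclusion.* Let $M=p-q+2$. Because $\rho\ge1$, we may assume that both $M$ and $q/M$ exceed any chosen absolute constant. Put $L=\lfloor(q-5)/M\rfloor+1$, and choose $j\ge0$ so that $V=z^jD_L(z^M)$ has degree $q-5$. Then $\delta\le2/L\le4M/q$.

The roots of $V$ lie on the circle or at $0$, so $V$ does not vanish at the roots of $v$. Apply Lemma 3 with $a'=x$ and $b'=b$. The normalization of $|V|^4\lambda$ does not affect the ratio. By (11),
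$$\rho(p,q)\ge\frac{\sigma^{-1/2}}{2C}\ge\frac1{2C}\min\{M^{1/2},(q/4M)^{1/3}\}.$$

For a given large $N$, choose $M$ within $2$ of $N^{2/5}$ with $M\equiv N+1\pmod 2$, and put $q=(N-M+3)/2$. Both terms in the minimum are then of order $N^{1/5}$. □

*Remarks:*

- The records just constructed can be taken arbitrarily close, in relative norm, to an exact impulse response of order $q-5$. A high signal-to-noise ratio does not by itself remove the gap.
- The exponent comes from a balance. A real model can pay $M^{1/2}$ for an undamped pole between two roots of $\Phi$. It can instead damp that pole by $\eta$ and pay about $\eta^{-1/2}+\eta/\delta$, where $\delta$ is of order $M/q$.

## V. Examples

The first three examples complete the proof of Theorem 3.

### A. First order, finite horizon

Let $N$ be even and $a_k=\cos(\pi k/2)$, so that $\|a\|_2^2=N/2$. The complex model $b_k=i^k/2$ has squared error $N/4$.

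A real first order model $c$ is a geometric sequence or a multiple of the last unit vector. Thus $a^{\mathsf T}c$ is an alternating sum of terms with monotone moduli, and $|a^{\mathsf T}c|\le\max_k|c_k|\le\|c\|_2$. It follows that $\tau_{\mathbb R}^2\ge N/2-1$, and
$$\rho(N-1,2)^2\ge2-4/N .$$

### B. First order, infinite horizon

Let $a_k=\alpha^k\cos(\pi k/2)$ with $0<\alpha<1$. The model $b_k=(i\alpha)^k/2$ has squared error $1/(4(1-\alpha^2))$. The same argument as above gives $\tau_{\mathbb R}^2\ge(1-\alpha^4)^{-1}-1$. The squared ratio is therefore at least $4\alpha^4/(1+\alpha^2)$, which tends to $2$ as $\alpha\to1$.

### C. Square matrices

Take $p=q=2L$ and $V=D_L(-z^2)$ in Lemma 3, with $\mu=\lambda$. The smaller problem has three samples. With $\delta$ as in (12), its normalized norm is given by
$$\|e\|^2=|e_1|^2+\frac{|e_0-e_2|^2}{2(2-\delta^2)}+\frac{|e_0+e_2|^2}{2\delta^2}.$$
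Let $a'=(1,0,-1)$ and $b'=\frac12\pi_i$. Then $V(i)=L\ne0$, and $\|a'-b'\|^2\to\frac12$ as $L\to\infty$.

A real model $c$ has $c_0c_2=c_1^2\ge0$, so $|c_0-c_2|\le|c_0+c_2|$. Its error $e=a'-c$ thus satisfies $|e_0-e_2|+|e_0+e_2|\ge2$. The Cauchy–Schwarz inequality gives $\|e\|\ge1$. Hence $\rho(2L,2L)\to\sqrt2$. □

### D. Stationarity is needed

The upper bounds fail for the sample-by-sample weights that [4] also allows. Take $a=(1,0,-1)$ with weights $(1,\epsilon,1)$. The model $(1,i,-1)$ has squared error $\epsilon$. Every real first order model has $c_0c_2\ge0$, and so has squared error at least $1$.

## VI. Conclusions

We have shown that the real $L_2$-optimal solution of the unweighted noisy realization problem can be worse than the complex one by a factor that grows as a power of the record length. The factor is at most $\sqrt2$ at order one, for square Hankel matrices, and in $H_2$ model reduction. For general stationary noise and any fixed order of two or more, we have determined the worst squared factor up to an additive term that depends only on the order.

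For white noise our bounds do not match. The worst case over all orders lies between constant multiples of $N^{1/5}$ and $N^{1/2}$. We have also not decided whether the white noise ratio stays bounded when the order is fixed, at two or more, and the record grows.
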